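\documentclass[11pt,onecolumn]{article}

\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\ws}{\bm{\omega}^\ast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Noise-Injected SGD for ReLU Networks on Separable Data:\\
One Potential, a Short Proof, and a Sharper Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hinge loss of a two-layer rectified linear unit (ReLU) network can have bad local minima even when the data are linearly separable. Wang, Giannakis, and Chen showed that stochastic gradient descent (SGD) nonetheless reaches a global minimum within a bounded number of non-zero updates, once noise is injected into selected ReLU activity indicators. This paper gives a short, self-contained proof of their theorem. Each neuron is assigned a fixed target, and the total squared distance to the targets falls by at least a fixed amount for every neuron that moves. The resulting bound counts the moves of individual neurons, and for output weights $\pm1$ it is linear in the width, where the original is quadratic. Global optimality is obtained with probability one. A misprint in the original bound is also corrected, and a one-sample example shows that a correction is needed.
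\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are routinely trained by local search on non-convex losses, and only in a few settings is this known to succeed for every width and every initialization. Binary classification of \emph{linearly separable data} by a two-layer ReLU network is a natural test case. Even there, plain SGD can stall, because a sample that deactivates all neurons contributes no gradient \cite{bgms}.

Wang, Giannakis, and Chen \cite{wgc} removed this obstacle by adding Gaussian noise to the activity indicator of each neuron whose output weight agrees in sign with the current label. Their main result \cite[Thm.~1]{wgc} bounds the number of non-zero updates made on the way to a global minimum. Its proof derives one recursion for the norm of the weights, by way of a four-case lemma, and another for their correlation with a reference matrix. The two are joined by the Cauchy--Schwarz inequality, which leads to a quadratic inequality in the square root of the number of updates, whose root must then be estimated. A separate proposition, resting on a uniform bound on the iterates, addresses the optimality of the final weights.

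The aim here is to reach the same conclusion with a single recursion and no auxiliary lemmas. The contributions are:
\begin{enumerate}
\item[\textbf{c1)}] A proof of the update bound that expands one square and telescopes, followed by a short argument for almost sure optimality;
\item[\textbf{c2)}] A smaller bound, delivered by the same computation, on the total number of moves of individual neurons; and
\item[\textbf{c3)}] The correction of one misprinted factor in \cite[Thm.~1]{wgc}, with an example violating the printed form.
\end{enumerate}

Section \ref{sec:related} traces the ideas used, and Section \ref{sec:formulation} fixes the setting. Section \ref{sec:results} recalls the algorithm and states the results. Section \ref{sec:conc} concludes, and the Appendix contains the proofs in full.

\emph{Notation:} Vectors and matrices are set in bold, and sets in calligraphic type. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, $|\mathcal{A}|$ for the size of $\mathcal{A}$, and $\mathds{1}_{\{\cdot\}}$ for an indicator.

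\section{Related Work}\label{sec:related}

The Perceptron convergence theorem has two classical proofs. The first compares the growth of a correlation with that of a norm \cite{novikoff}. Brutzkus et al.\ \cite{bgms} carried it over to leaky ReLU networks, using reference weights that point along the linear separator or against it according to the sign of the output weight. The same route is taken in \cite{wgc}, and in \cite{fcg} for leaky ReLU networks with noisy labels. We keep these reference directions.

The second proof shows that each correction reduces the squared distance to a large multiple of a separator; see \cite[Sec.~5.5.2]{dhs}. Such distance arguments go back to the relaxation method for linear inequalities \cite{agmon,ms}. They have been combined with the homogeneity of the ReLU for wide networks under the logistic loss \cite[Lemma~2.6]{jt}, and abstracted under the name of proxy convexity \cite{fg}. Our proof belongs to this second family, and no novelty is claimed for the potential as such. What is specific here is the length of the targets, which is chosen neuron by neuron and takes the initialization into account. The textbook choice of scale would give a bound quadratic in the size of the initialization, which is too weak to recover \cite[Thm.~1]{wgc}. Inequality \eqref{eq:gate} below is \cite[Lemma~1]{wgc} combined with the hinge condition; it is proved afresh in two sentences.

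The same learning problem was later treated by Yang et al.\ \cite{yswj}, who run (stochastic) gradient descent on a modified loss and thus analyze a different algorithm. For the algorithm of \cite{wgc}, we know of no earlier proof other than the original one.

\section{Problem Formulation}\label{sec:formulation}

Let $\mathcal{S}=\{(\bm{x}_i,y_i)\}_{i=1}^n\subseteq\mathbb{R}^d\times\{-1,1\}$ be a training set such that, for some $\ws\in\mathbb{R}^d$,
\begin{equation}\label{eq:sep}
\|\bm{x}_i\|_2\le1\quad\text{and}\quad y_i\ip{\ws}{\bm{x}_i}\ge1,\qquad i=1,\ldots,n.
\end{equation}
In particular, $\bm{x}_i\ne\bm{0}$ and $\|\ws\|_2\ge1$. With $\sigma(z):=\max\{0,z\}$ and $\bm{W}:=[\bm{w}_1~\cdots~\bm{w}_k]^\top\in\mathbb{R}^{k\times d}$, the network and its empirical hinge loss are
\begin{equation*}
f(\bm{x};\bm{W}):=\sum_{j=1}^k v_j\,\sigma\big(\ip{\bm{w}_j}{\bm{x}}\big),\qquad
L_{\mathcal{S}}(\bm{W}):=\frac1n\sum_{i=1}^n\max\{0,\,1-y_if(\bm{x}_i;\bm{W})\}.
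\end{equation*}
Only $\bm{W}$ is trained. The entries of $\bm{v}:=[v_1~\cdots~v_k]^\top$ are non-zero, and both signs occur among them. Put $v_{\min}:=\min_j|v_j|$ and $v_{\max}:=\max_j|v_j|$. Since $L_{\mathcal{S}}\ge0$, every zero of $L_{\mathcal{S}}$ is a global minimum.

\section{Main Results}\label{sec:results}

\subsection{Algorithm}

Algorithm \ref{alg:sgd} is that of \cite{wgc}, written one neuron at a time. Its random draws are independent across iterations. Denote the set of neurons that move at iteration $t$ by
\begin{equation*}
\mathcal{A}_t:=\{j:\bm{w}_j^{t+1}\ne\bm{w}_j^t\}
\end{equation*}
and call the update \emph{non-zero} if $\mathcal{A}_t\ne\emptyset$.

\begin{algorithm}[ht]
\caption{Noise-injected SGD \cite{wgc}.}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mathcal{S}$, $\bm{v}$, initialization $\bm{W}^0$, step size $\eta>0$, and noise variance $\gamma^2>0$.
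\FOR{$t=0,1,2,\ldots$}
\STATE Select $i_t\in\{1,\ldots,n\}$, either uniformly at random or in cyclic order.
\STATE For each $j$, draw $\epsilon_j^t\sim\mathcal{N}(0,\gamma^2)$ if $y_{i_t}v_j>0$, and set $\epsilon_j^t=0$ if $y_{i_t}v_j<0$.
\STATE For each $j$, set
\begin{equation}\label{eq:update}
\bm{w}_j^{t+1}=\bm{w}_j^t+\mathds{1}_{\{y_{i_t}f(\bm{x}_{i_t};\bm{W}^t)<1\}}\,
\mathds{1}_{\{\ip{\bm{w}_j^t}{\bm{x}_{i_t}}+\epsilon_j^t\ge0\}}\;\eta\,y_{i_t}v_j\,\bm{x}_{i_t}.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}[\textbf{Optimality}]\label{th:main}
Let $\eta>0$, $\gamma>0$, and $\rho\ge0$, and suppose that $\|\bm{w}_j^0\|_2\le\rho$ for all $j$. Then every run of Algorithm \ref{alg:sgd} satisfies
\begin{equation}\label{eq:bound}
\sum_{t\ge0}|\mathcal{A}_t|\le M_k:=\frac{k}{\eta v_{\min}^2}
\Big[(\eta v_{\min}v_{\max}+2)\|\ws\|_2^2+2\rho v_{\min}\|\ws\|_2\Big]
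\end{equation}
and hence makes at most $M_k$ non-zero updates. With probability one, the matrix at which the iterates come to rest has zero loss, and is thus a global minimum of $L_{\mathcal{S}}$.
\end{theorem}

To see that this contains \cite[Thm.~1]{wgc}, write the bound given there as
\begin{equation}\label{eq:old}
T_k=\frac{k}{\eta v_{\min}^2}\Big[(\eta\|\bm{v}\|_2^2+2)\|\ws\|_2^2+2\rho v_{\min}\,\kappa
+\sqrt{2\rho v_{\min}\|\ws\|_2(\eta\|\bm{v}\|_2^2+2)}\,\|\ws\|_2\Big].
\end{equation}
The argument in \cite{wgc} establishes this with $\kappa=\|\ws\|_2$ (see Remark \ref{rmk:misprint}). Since $v_{\min}v_{\max}\le\|\bm{v}\|_2^2$, a term-by-term comparison gives $M_k\le T_k$. Taking $\rho=0$ recovers the bound stated in \cite{wgc} for $\bm{W}^0=\bm{0}$. If moreover all $v_j=\pm1$, then
\begin{equation*}
M_k=k\,(1+2/\eta)\,\|\ws\|_2^2,\qquad\text{whereas}\qquad T_k=k\,(k+2/\eta)\,\|\ws\|_2^2 .
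\end{equation*}

\begin{remark}\label{rmk:misprint}
The statement of \cite[Thm.~1]{wgc} prints $\kappa=\|\bm{v}\|_2^2$, which is a copying slip. The summand in question arises at the end of that proof as $-c/a=2k\rho\|\ws\|_2/(\eta v_{\min})$, corresponding to $\kappa=\|\ws\|_2$. It is transcribed first with $\|\ws\|_2^2$, and then with $\|\bm{v}\|_2^2$. Theorem \ref{th:main} yields \eqref{eq:old} for every $\kappa\ge\|\ws\|_2$, including $\kappa=\|\ws\|_2^2$. It also yields the printed form whenever $\rho=0$ or $\|\bm{v}\|_2^2\ge\|\ws\|_2$. In general the printed form is false, as Section \ref{sec:lower} shows.
\end{remark}

The idea of the proof, given in Appendix \ref{app:main}, is as follows. Neuron $j$ receives a target $\bm{u}_j$ parallel to $\ws$, scaled so that $yv_j\ip{\bm{u}_j}{\bm{x}}\ge1+\eta v_j^2/2+b$ on every sample. When the squared distance to the targets is expanded, the term $1$ pays for the hinge threshold, the term $\eta v_j^2/2$ pays for the squared step, and $b$ remains as progress. Every $b>0$ gives a finite bound, and we use the value that minimizes it. Once the weights have come to rest, no sample can have positive loss, since a large enough noise value would eventually move them again.

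\subsection{Lower bound}\label{sec:lower}

The next observation, proved in Appendix \ref{app:lower}, shows that a term proportional to $\rho\|\ws\|_2/\eta$ is unavoidable. It plays no part in the proof of Theorem \ref{th:main}.

\begin{proposition}[\textbf{Lower bound}]\label{prop:lower}
Let $d=1$, $\omega^\ast\ge1$, $\mathcal{S}=\{(1/\omega^\ast,1)\}$, and $w_j^0=-\rho$ for all $j$. Every run of Algorithm \ref{alg:sgd} needs more than $\rho\,\omega^\ast/(\eta v_{\max})$ non-zero updates to reach zero loss.
\end{proposition}

For instance, take $\omega^\ast=1$, $\bm{v}=[0.1~~{-0.1}]^\top$, $\eta=100$, and $\rho=2000$. More than $200$ non-zero updates are needed, and $M_k=806$. With the misprinted $\kappa=\|\bm{v}\|_2^2$, expression \eqref{eq:old} would equal $2(4+8+40)=104$.

\section{Conclusions}\label{sec:conc}

The optimality theorem of Wang, Giannakis, and Chen follows, with a smaller bound, from the decrease of one squared distance. The proof also separates the two roles of their noise rule. Leaving the neurons with $y_{i_t}v_j<0$ unperturbed is what limits the number of updates, whatever values the remaining noise takes. Giving the other neurons noise that is unbounded above is what prevents the algorithm from resting at positive loss. Whether suitable targets exist for deeper networks is left open.

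\begin{thebibliography}{10}

\bibitem{agmon}
S.~Agmon, ``The relaxation method for linear inequalities,'' \emph{Canad. J. Math.}, vol.~6, pp. 382--392, 1954.

\bibitem{bgms}
A.~Brutzkus, A.~Globerson, E.~Malach, and S.~Shalev-Shwartz, ``SGD learns over-parameterized networks that provably generalize on linearly separable data,'' in \emph{Intl. Conf. on Learn. Rep.}, 2018; arXiv:1710.10174.

\bibitem{dhs}
R.~O. Duda, P.~E. Hart, and D.~G. Stork, \emph{Pattern Classification}, 2nd~ed. New York, NY: Wiley, 2001.

\bibitem{fcg}
S.~Frei, Y.~Cao, and Q.~Gu, ``Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise,'' in \emph{Intl. Conf. on Mach. Learn.}, 2021; arXiv:2101.01152.

\bibitem{fg}
S.~Frei and Q.~Gu, ``Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent,'' in \emph{Adv. in Neural Inf. Process. Syst.}, 2021; arXiv:2106.13792.

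\bibitem{jt}
Z.~Ji and M.~Telgarsky, ``Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks,'' in \emph{Intl. Conf. on Learn. Rep.}, 2020; arXiv:1909.12292.

\bibitem{ms}
T.~S. Motzkin and I.~J. Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canad. J. Math.}, vol.~6, pp. 393--404, 1954.

\bibitem{novikoff}
A.~B. Novikoff, ``On convergence proofs for perceptrons,'' in \emph{Proc. Symp. Math. Theory Automata}, vol.~12, 1963, pp. 615--622.

\bibitem{wgc}
G.~Wang, G.~B. Giannakis, and J.~Chen, ``Learning ReLU networks on linearly separable data: Algorithm, optimality, and generalization,'' arXiv:1808.04685, 2018.

\bibitem{yswj}
Q.~Yang, A.~Sadeghi, G.~Wang, and J.~Sun, ``Learning two-layer ReLU networks is nearly as easy as learning linear classifiers on separable data,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021, doi:10.1109/TSP.2021.3094911.

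\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\emph{Counting the moves.} Define
\begin{equation*}
b:=1+\frac{\eta v_{\min}v_{\max}}{2}+\frac{\rho v_{\min}}{\|\ws\|_2},\qquad
\bm{u}_j:=\Big(1+\frac{\eta v_j^2}{2}+b\Big)\frac{\ws}{v_j},\qquad
D_t:=\sum_{j=1}^k\|\bm{w}_j^t-\bm{u}_j\|_2^2 .
\end{equation*}
Suppose that iteration $t$ makes a non-zero update on the sample $(\bm{x},y)$, and put $z_j:=\ip{\bm{w}_j^t}{\bm{x}}$. By \eqref{eq:update}, we have $yf(\bm{x};\bm{W}^t)<1$ and $\mathcal{A}_t=\{j:z_j+\epsilon_j^t\ge0\}$.

The inequality $z_j\mathds{1}_{\{j\in\mathcal{A}_t\}}\le\max\{0,z_j\}$ holds for all $j$, and it is an equality when $yv_j<0$, because then $\epsilon_j^t=0$. It therefore survives multiplication by $yv_j$, and summing over $j$ gives
\begin{equation}\label{eq:gate}
\sum_{j\in\mathcal{A}_t}yv_jz_j\le yf(\bm{x};\bm{W}^t)<1 .
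\end{equation}
Each neuron $j\in\mathcal{A}_t$ moves by $\eta yv_j\bm{x}$, so
\begin{align}
D_t-D_{t+1}
&\stackrel{(a)}{=}2\eta\sum_{j\in\mathcal{A}_t}\Big(yv_j\ip{\bm{u}_j}{\bm{x}}-\frac{\eta v_j^2}{2}\|\bm{x}\|_2^2-yv_jz_j\Big)\nonumber\\
&\stackrel{(b)}{\ge}2\eta\big((1+b)|\mathcal{A}_t|-1\big)
\stackrel{(c)}{\ge}2\eta b\,|\mathcal{A}_t|\label{eq:drop}
\end{align}
where $(a)$ expands the square, $(b)$ uses \eqref{eq:sep} and \eqref{eq:gate}, and $(c)$ uses $|\mathcal{A}_t|\ge1$.

Zero updates leave $D_t$ unchanged, and $D_t\ge0$. At the start, the triangle inequality gives
\begin{equation*}
\|\bm{w}_j^0-\bm{u}_j\|_2\le\rho+\Big(\frac{1+b}{v_{\min}}+\frac{\eta v_{\max}}{2}\Big)\|\ws\|_2=\frac{2b\|\ws\|_2}{v_{\min}} .
\end{equation*}
Summing \eqref{eq:drop} over the non-zero updates thus yields
\begin{equation*}
\sum_{t\ge0}|\mathcal{A}_t|\le\frac{D_0}{2\eta b}\le\frac{2kb\|\ws\|_2^2}{\eta v_{\min}^2}=M_k .
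\end{equation*}

\emph{Reaching zero loss.} For each sample $i$, fix a neuron $j(i)$ with $y_iv_{j(i)}>0$. For each integer $m$, the event $\{i_t=i,\ \epsilon_{j(i)}^t\ge m\}$ occurs at some $t$ in each successive block of $n$ iterations with the same positive probability, independently across blocks. With probability one it therefore occurs infinitely often, simultaneously for the countably many pairs $(i,m)$.

Take such a run. By \eqref{eq:bound}, its iterates eventually equal a fixed matrix $\bm{W}$. If $y_if(\bm{x}_i;\bm{W})<1$ for some $i$, choose an integer $m\ge-\ip{\bm{w}_{j(i)}}{\bm{x}_i}$. Then \eqref{eq:update} moves neuron $j(i)$ by $\eta y_iv_{j(i)}\bm{x}_i\ne\bm{0}$ at arbitrarily late iterations, a contradiction. Hence $L_{\mathcal{S}}(\bm{W})=0$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

As long as every $w_j\le0$, the output on the single sample is $0$ and the loss is $1$. Each $w_j$ starts at $-\rho$, and a non-zero update raises it by at most $\eta v_{\max}/\omega^\ast$. More than $\rho\,\omega^\ast/(\eta v_{\max})$ such updates are therefore needed before any $w_j$ is positive. \qed

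\end{document}
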